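\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}
\begin{center}
{\Large\bf The third moment theorem for variations of\\[4pt] stationary Gaussian sequences}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip
{\small\noindent{\bf Abstract:}
Let $f$ be a non-affine function with a finite third absolute moment under the standard Gaussian law, and let $q\geq2$ be the degree of the first nonlinear term of its Hermite expansion. We prove that a vanishing third moment characterizes the asymptotic normality of the standardized sums of $f(Z_k)$, for every ergodic stationary standard Gaussian sequence $Z$, if and only if $q=2$ or $q$ is a multiple of $4$. For square integrable $f$ with $q$ even, and $Z$ ergodic, we give a necessary and sufficient condition on the covariance for the central limit theorem. We also prove that, if $4$ divides $q$ and $F$ is a unit-variance element of the $q$th Wiener chaos whose kernel is a nonnegative operator, then the total variation distance from $F$ to the normal law is at most $C_q(E[F^3])^{8/(3q)}$. This exponent is optimal, already for Hermite variations of a mixing sequence.

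\medskip
\noindent{\bf Key words}: Third moment theorem; stationary Gaussian sequences; Wiener chaos; Hermite variations; Breuer-Major theorem; Ornstein-Uhlenbeck processes.}

\section{Introduction}

Moment estimators for Gaussian models are built on averages $\frac1n\sum_{k<n}f(Z_k)$, where $Z$ is a stationary sequence of standard Gaussian variables with covariance $r$. Many sufficient conditions are known under which the standardized average $F_n(f)$ is asymptotically normal. Less is known about conditions that are also necessary, unless the decay of $r$ is prescribed. The following lines of work are the closest to ours.
\begin{itemize}
\item Conditions on the covariance. If $f$ has Hermite rank $q$, then $\sum|r(k)|^q<\infty$ gives a central limit theorem \cite{BM}. A sufficiently slow regular decay, possibly with oscillations, gives non-Gaussian limits \cite{DM,T,R}. For quadratic variations there is an exact criterion in terms of eigenvalues, see \cite{V}.

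\item The fourth moment. In a fixed Wiener chaos, unit-variance variables are asymptotically normal if and only if their fourth moments tend to $3$ \cite{NuP}. The total variation distance then has the order of the larger of the third and fourth cumulants \cite{BBNP,NP15}. Es-Sebaiy and Viens \cite{EV15,EV19} bounded this distance for even polynomial variations by means of the fourth cumulant of the quadratic variation.

\item The third moment. Neufcourt and Viens \cite{NV} proved that the quadratic variation is asymptotically normal if and only if its third moment tends to $0$, when $r$ has constant sign and $|r|$ is eventually decreasing. This is the tool behind the sharper rates of the quadratic case in \cite{EV15}. Their argument bounds the fourth cumulant by a power of the third. In higher degree, the fourth cumulant can be the larger of the two, even for fractional Gaussian noise \cite{BBNP}.
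\end{itemize}

We determine all the functions for which a third moment theorem holds. Write $f=\sum_k a_kH_k$ in the Hermite basis, assume that $f$ is not affine, and set
\[
q(f):=\min\{k\geq2:\ a_k\neq0\}.
\]
Let $N\sim\mathcal N(0,1)$ and suppose that $E|f(N)|^3<\infty$. We prove in Theorem \ref{classification} that the equivalence
\[
F_n(f)\overset{law}{\longrightarrow}N\quad\Longleftrightarrow\quad E[F_n(f)^3]\longrightarrow0
\]
holds for every ergodic $Z$ if and only if
\[
q(f)\in\{2,\,4,\,8,\,12,\,16,\ldots\}.
\]
One expects a failure for odd $q(f)$, by symmetry. The failure for $6,10,14,\ldots$ has another cause. We exhibit a mixing sequence for which $F_n(H_{2m})$ converges in law to $H_m(N)/\sqrt{m!}$ for every $m$, and this limit is symmetric when $m$ is odd.

We also decide when the central limit theorem holds, for every ergodic $Z$ and every square integrable $f$ with $q=q(f)$ even (Theorem \ref{general}). This includes all nonconstant even square integrable functions. For even $q\geq4$ the necessary and sufficient condition is
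\[
\sum_{|k|<n}|r(k)|^{q/2}=o\left(\Big(\Var\sum_{k<n}f(Z_k)\Big)^{1/2}\right).
\]
No assumption is made on the sign, monotonicity or summability of $r$.

The positive half of the classification comes from an inequality which does not involve stationarity. Call an element $F$ of the chaos of even order $q$ \emph{positive} if $E[FG^2]\geq0$ for all $G$ in the chaos of order $q/2$. Hermite variations of even degree are positive. If $4$ divides $q$, and $F$ is positive with unit variance, then
\[
c_q\,E[F^3]\leq d_{TV}(F,N)\leq C_q\,\big(E[F^3]\big)^{\frac{8}{3q}}
\]
(Theorem \ref{chaos}). Both exponents are attained by Hermite variations of mixing sequences (Section \ref{optimal}).

\section{Elements of analysis on Wiener space}

We use the notation of \cite{NP-book,N-book}, where the facts quoted without another reference can be found. Let $\gamma$ be the law of $N$, and let $H_k$ be the monic Hermite polynomials. We work with an isonormal process over a real separable Hilbert space $\HH$. Its multiple integrals are $I_k$, the Malliavin derivative is $D$, and the Ornstein-Uhlenbeck generator is $L$. The contraction of order $j$ is $\otimes_j$, and $\|\cdot\|_s$ is the $L^s$ norm. We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants.

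All $L^s$ norms, $1<s<\infty$, are equivalent on a fixed finite sum of chaoses (hypercontractivity). For $g\in\HH^{\odot k}$, $g'\in\HH^{\odot l}$ and $1\leq j\leq k\wedge l$,
\begin{equation}\label{mixed}
\|g\otimes_jg'\|^2=\langle g\otimes_{k-j}g,\ g'\otimes_{l-j}g'\rangle\leq\|g\otimes_{k-j}g\|\,\|g'\|^2 .
\end{equation}
By the product formula, $\langle DI_k(g),DI_l(g')\rangle$ is a linear combination, with coefficients depending only on $k,l$, of the multiple integrals of the symmetrized contractions $g\widetilde\otimes_jg'$, $1\leq j\leq k\wedge l$.

For centered $F$, let $\kappa_4(F)=E[F^4]-3E[F^2]^2$. For $q\geq2$ and $h\in\HH^{\odot q}$,
\begin{equation}\label{k4}
\kappa_4(I_q(h))\asymp\max_{1\leq j\leq q-1}\|h\otimes_jh\|^2,
\end{equation}
with constants depending only on $q$. This is positive when $h\neq0$. The optimal fourth moment theorem \cite{NP15} states that, for $F=I_q(h)$ with unit variance,
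\begin{equation}\label{opt}
d_{TV}(F,N)\asymp\max\big\{|E[F^3]|,\ \kappa_4(F)\big\}.
\end{equation}
It is formulated in \cite{NP15} for sequences converging in law to $N$. The constants may be taken to depend only on $q$: both sides are bounded, so a sequence along which their ratio tended to $0$ or $\infty$ would converge to $N$.

Meyer's inequalities \cite[Theorem 1.5.1]{N-book} and the $L^s$ Poincar\'e inequality for Hilbert-valued functionals \cite{P} give the following. If $1<s<\infty$, $k\geq1$, and $F$ is a polynomial functional with no chaos of order less than $k$, then
\begin{equation}\label{meyer}
\|(-L)^{k/2}F\|_s\asymp\|D^kF\|_{L^s(\Omega;\HH^{\otimes k})},
\end{equation}
with constants depending only on $k$ and $s$.

Finally, for jointly Gaussian standard variables $Y_1,\dots,Y_k$, the diagram formula reads
\begin{equation}\label{diagram}
E\prod_{u=1}^kH_{d_u}(Y_u)=\sum_{e}\frac{\prod_ud_u!}{\prod_{u<v}e_{uv}!}\prod_{u<v}E[Y_uY_v]^{e_{uv}} .
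\end{equation}
The sum runs over symmetric arrays $e$ of nonnegative integers with zero diagonal and row sums $d_1,\dots,d_k$.

\section{General context}

\subsection{Third moment theorem on Wiener chaos}

Let $q=2m$ and $h\in\HH^{\odot q}$. The map $A_h:g\mapsto h\otimes_mg$ is a self-adjoint Hilbert-Schmidt operator on $\HH^{\odot m}$. We say that $h$, or $F=I_q(h)$, is \emph{positive} if $A_h$ is a nonnegative operator. This agrees with the definition in the introduction, since $E[F\,I_m(g)^2]=q!\langle A_hg,g\rangle$. We have
\begin{equation}\label{traces}
\|h\|^2=\tr A_h^2,\qquad E[F^3]=\Big(\frac{q!}{m!}\Big)^3\tr A_h^3,\qquad\|h\otimes_mh\|^2=\tr A_h^4 .
\end{equation}
Set $c_j:=\|h\otimes_jh\|^2$ for $0\leq j\leq q$. Then $c_0=\|h\|^4$ and $c_j=c_{q-j}$.

By (\ref{traces}), the third moment of a positive variable controls $c_m$. The next lemma passes from one contraction to the others. Its proof treats $h$ as a functional that is nonnegative on squares of forms, a standard point of view in the theory of sums of squares \cite{Rez,BKS}.

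\begin{lemma}\label{convex}
Let $q$ be even and let $h\in\HH^{\odot q}$ be positive. Let $0\leq a<b\leq q$ be even integers, and let $j=(1-t)a+tb$ be an integer, with $0\leq t\leq1$. Then $c_j\leq c_a^{1-t}c_b^{\,t}$.
\end{lemma}

\begin{proof}
If $\Pi$ is an orthogonal projection of $\HH$, then $\Pi^{\otimes q}h$ is positive. Since contractions are continuous, we may assume that $\HH=\R^d$. Define a linear functional $\Phi$ on the forms of degree $q$ in $x\in\R^d$ by
\[
\Phi(x_{i_1}\cdots x_{i_q})=h_{i_1\dots i_q}.
\]
It is well defined because $h$ is symmetric. Positivity of $h$ means that the bilinear form $(g,g')\mapsto\Phi(gg')$ is nonnegative definite on the forms of degree $m$.

The functional $\Phi^{\otimes4}$ acts on polynomials in $(x,y,z,w)\in(\R^d)^4$ that are homogeneous of degree $q$ in each of the four vectors. A tensor product of nonnegative definite bilinear forms is nonnegative definite. Hence $\Phi^{\otimes4}(G^2)\geq0$ whenever $G$ is homogeneous of degree $m$ in each vector. Put
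\[
\alpha=\langle x,y\rangle\langle z,w\rangle,\qquad\beta=\langle x,z\rangle\langle y,w\rangle .
\]
Both are linear in each vector, and expanding in coordinates gives $\Phi^{\otimes4}(\alpha^j\beta^{q-j})=c_j$.

A nonnegative form $\pi$ of degree $q$ in two real variables is a sum of two squares of forms of degree $m$. Therefore $\Phi^{\otimes4}(\pi(\alpha,\beta))\geq0$. Since $a$, $b$ and $q$ are even, the weighted arithmetic-geometric mean inequality shows that, for every $\lambda>0$,
\[
\pi(\alpha,\beta)=(1-t)\lambda^{-t}\alpha^a\beta^{q-a}+t\lambda^{1-t}\alpha^b\beta^{q-b}-\alpha^j\beta^{q-j}
\]
is such a form. Thus $c_j\leq(1-t)\lambda^{-t}c_a+t\lambda^{1-t}c_b$. It remains to take the infimum over $\lambda$.
\end{proof}

\begin{theorem}\label{chaos}
Let $q\geq2$ be even and let $F=I_q(h)$ be positive, with $E[F^2]=1$. All constants below depend only on $q$.

\noindent 1) If $4$ divides $q$, then
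\begin{equation}\label{main}
c\,E[F^3]\leq d_{TV}(F,N)\leq C\big(E[F^3]\big)^{\frac8{3q}} .
\end{equation}
If $q=2$, then $d_{TV}(F,N)\asymp E[F^3]$.

\noindent 2) For every even $q\geq4$,
\[
d_{TV}(F,N)\asymp E[F^3]+\|h\otimes_1h\|^2+\|h\otimes_2h\|^2 ,
\]
and a sequence of such variables converges in law to $N$ if and only if $\|h\otimes_2h\|\to0$.
\end{theorem}

\begin{proof}
1) The eigenvalues of $A_h$ are nonnegative, so $c_m\leq(\tr A_h^3)^{4/3}\leq c_0$. If $m$ is even, Lemma \ref{convex} with $a=0$ and $b=m$ gives
\begin{equation}\label{holder}
c_j\leq c_0^{1-j/m}c_m^{j/m},\qquad1\leq j\leq m .
\end{equation}
For $m=1$ this is trivial. Since $c_m\leq c_0$ and $c_j=c_{q-j}$, we obtain
\begin{equation}\label{key}
\max_{1\leq j\leq q-1}\|h\otimes_jh\|^2\leq\|h\|^{4-\frac8q}\,\big(\tr A_h^3\big)^{\frac8{3q}} .
\end{equation}
This inequality is homogeneous, so it does not require unit variance. By (\ref{k4}) and (\ref{traces}), it yields $\kappa_4(F)\leq C(E[F^3])^{8/(3q)}$. As $0\leq E[F^3]\leq C$, both claims follow from (\ref{opt}).

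2) We have $c_j\leq c_2$ for $2\leq j\leq q-2$. This is trivial for $q=4$, and otherwise follows from Lemma \ref{convex} with $a=2$, $b=q-2$. The same lemma gives $c_1\leq\sqrt{c_0c_2}$. Now use (\ref{k4}), (\ref{opt}) and the fourth moment theorem.
\end{proof}

The case $q=2$ is an immediate consequence of (\ref{opt}), and it contains the equivalence of \cite{NV}. Positivity cannot be omitted: the difference of two independent copies of a nonzero element of the $q$th chaos is symmetric and not Gaussian.

\subsection{Hermite variation}

Let $Z_i=I_1(\varepsilon_i)$ be jointly Gaussian standard variables. For $f\in L^2(\gamma)$, define
\[
Q_n(f):=\frac1n\sum_{i=0}^{n-1}f(Z_i),\qquad\sigma_n^2:=\Var Q_n(f),\qquad F_n(f):=\frac{Q_n(f)-Ef(N)}{\sigma_n}.
\]
Then $Q_n(H_k)=I_k(h_k)$, where $h_k=\frac1n\sum_{i<n}\varepsilon_i^{\otimes k}$. It is convenient to write sums over indices as expectations. Let $J_1,J_2,\dots$ be independent and uniform on $\{0,\dots,n-1\}$, and set $\xi_{uv}:=\langle\varepsilon_{J_u},\varepsilon_{J_v}\rangle$. Then
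\begin{equation}\label{xi}
v_k:=\|h_k\|^2=E[\xi_{12}^k],\qquad\|h_k\otimes_jh_k\|^2=E\big[(\xi_{12}\xi_{34})^j(\xi_{13}\xi_{24})^{k-j}\big].
\end{equation}
The dependence of $h_k$, $v_k$ and $\xi_{uv}$ on $n$ is left implicit. Note that $v_k\geq1/n$ for even $k$.

\begin{theorem}\label{hermite}
Let $q\geq4$ be even. Suppose that $4$ divides $q$, or that all the correlations $E[Z_iZ_j]$ are nonnegative. Then $h_q$ satisfies (\ref{key}) and $F_n(H_q)$ satisfies (\ref{main}), with constants depending only on $q$. Stationarity is not required.
\end{theorem}

\begin{proof}
The kernel $h_q$ is positive, because $\langle A_{h_q}g,g\rangle=\frac1n\sum_i\langle\varepsilon_i^{\otimes m},g\rangle^2$. If $4$ divides $q$, we apply Theorem \ref{chaos}. If the correlations are nonnegative, then (\ref{holder}) follows from (\ref{xi}) and H\"older's inequality. The rest of the proof of Theorem \ref{chaos}, part 1), is unchanged.
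\end{proof}

\subsection{General variation}

From now on $Z=(Z_k)_{k\in\Z}$ is a centered stationary Gaussian sequence with covariance $r$ and $r(0)=1$. Thus $\xi_{uv}=r(J_u-J_v)$. If $Z$ is ergodic, then $v_2=\frac12\Var Q_n(H_2)\to0$. Moreover its spectral measure has no atoms, so $(Z_0,\dots,Z_{n-1})$ is nondegenerate and $\sigma_n>0$ for every nonconstant $f$.

Two lemmas are needed. The first follows the use of Meyer's inequalities by Nourdin and Nualart \cite{NN}.

\begin{lemma}\label{moment}
Let $s\geq2$ and $k\geq1$, and let $\varphi\in L^s(\gamma)$ be orthogonal to $H_0,\dots,H_{k-1}$. Then
\[
\|Q_n(\varphi)\|_s\leq C_{k,s}\,\|\varphi\|_s\,\big(E|\xi_{12}|^k\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Polynomials are dense in $L^s(\gamma)$, and each Hermite coefficient is continuous on this space. So $\varphi$ is a limit in $L^s(\gamma)$ of polynomials orthogonal to $H_0,\dots,H_{k-1}$, and we may assume that $\varphi=\sum_{j\geq k}b_jH_j$ is a polynomial. Let $\psi=\sum_jj^{-k/2}b_jH_j$. Then $Q_n(\varphi)=(-L)^{k/2}Q_n(\psi)$. By (\ref{meyer}),
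\[
\|Q_n(\varphi)\|_s^2\leq C\Big\|\frac1{n^2}\sum_{i,j<n}\psi^{(k)}(Z_i)\psi^{(k)}(Z_j)r(i-j)^k\Big\|_{s/2}\leq C\|\psi^{(k)}\|_s^2\,E|\xi_{12}|^k .
\]
Applying (\ref{meyer}) to $\psi(Z_0)$ gives $\|\psi^{(k)}\|_s\leq C\|\varphi\|_s$.
\end{proof}

\begin{lemma}\label{higher}
Let $q\geq2$ be even. Then
\begin{equation}\label{doubling}
\frac1n\sum_{|i|<n}r(i)^q\leq3v_q ,
\end{equation}
and for all $k>q$ and $1\leq j\leq k-1$,
\begin{equation}\label{highcontr}
\|h_k\otimes_jh_k\|^2\leq18\,v_q^2\sqrt{v_2}.
\end{equation}
\end{lemma}

\begin{proof}
The first bound is Wiener's classical argument for nonnegative positive definite functions. For $l\in\Z$, the Cauchy-Schwarz inequality and stationarity give
\[
\frac1n\sum_{i\in\Z}\Big(1-\frac{|i-l|}n\Big)_+r(i)^q=\Big\langle h_q,\ \frac1n\sum_{i=0}^{n-1}\varepsilon_{i+l}^{\otimes q}\Big\rangle\leq v_q .
\]
The three weights corresponding to $l=-n,0,n$ add up to $1$ on $\{|i|\leq n\}$. Since $r^q\geq0$, this proves (\ref{doubling}).

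Let $x=|\xi_{12}\xi_{34}|$ and $y=|\xi_{13}\xi_{24}|$. They lie in $[0,1]$, so
\[
x^jy^{k-j}\leq\min(x,y)\max(x,y)^{k-1}\leq x^qy+y^qx .
\]
By (\ref{xi}) and symmetry, $\|h_k\otimes_jh_k\|^2\leq2E[\xi_{12}^q\xi_{34}^q|\xi_{13}|]$. Conditioning on $(J_1,J_3)$ and using (\ref{doubling}) twice, we bound this by $18v_q^2E|\xi_{13}|\leq18v_q^2\sqrt{v_2}$.
\end{proof}

\begin{theorem}\label{general}
Let $Z$ be ergodic, and let $f\in L^2(\gamma)$ be non-affine, with $q=q(f)$ even. Write $F_n=F_n(f)$.

\noindent 1) If $q\geq4$, then $F_n$ converges in law to $N$ if and only if
\begin{equation}\label{criterion}
\frac1n\sum_{|k|<n}|r(k)|^{q/2}=o(\sigma_n).
\end{equation}
If $q=2$, it does so if and only if the largest eigenvalue of $\big(\frac1nr(i-j)\big)_{0\leq i,j<n}$ is $o(\sigma_n)$.

\noindent 2) Suppose that $f\in L^3(\gamma)$, and that $q=2$, or $4$ divides $q$, or $r\geq0$. Then $F_n$ converges in law to $N$ if and only if $E[F_n^3]\to0$.

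\noindent 3) Suppose that $f\in L^4(\gamma)$. Then $F_n$ converges in law to $N$ if and only if $E[F_n^4]\to3$.
\end{theorem}

\begin{proof}
We have $\sigma_n^2=\sum_{k\geq1}k!a_k^2v_k\geq q!a_q^2v_q$. Put $g_1=a_1h_1/\sigma_n$, $g_q=a_qh_q/\sigma_n$ and $\varphi=\sum_{k>q}a_kH_k$. Then
\[
F_n=T_n+U_n,\qquad T_n=I_1(g_1)+I_q(g_q),\qquad U_n=Q_n(\varphi)/\sigma_n .
\]
Suppose that $f\in L^s(\gamma)$, $s\geq2$, and let $\psi$ be a polynomial orthogonal to $H_0,\dots,H_q$. Lemma \ref{moment} with $k=q$ gives
\begin{equation}\label{approx}
\sup_n\|U_n-Q_n(\psi)/\sigma_n\|_s\leq C\|\varphi-\psi\|_s ,
\end{equation}
and the right side can be made arbitrarily small. By hypercontractivity, it follows that $(|F_n|^s)$ is uniformly integrable.

\medskip\noindent\emph{Step 1: the chaoses above $q$ contribute an independent Gaussian variable.} We claim that, for every $t\in\R$,
\begin{equation}\label{split}
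E\big[e^{it(T_n+U_n)}\big]-e^{-t^2E[U_n^2]/2}\,E\big[e^{itT_n}\big]\longrightarrow0 .
\end{equation}
This is asymptotic independence of the kind studied in \cite{NR}. By (\ref{approx}) with $s=2$, it is enough to prove (\ref{split}) when $U_n$ is a finite sum $\sum_{q<k\leq K}I_k(g_k)$, with $g_k=b_kh_k/\sigma_n$ and fixed $b_k$.

All the norms $\|g_l\|$ are bounded. By (\ref{mixed}), (\ref{highcontr}) and $v_2\to0$, we have $\|g_k\otimes_jg_l\|\to0$ whenever $k>q$ and $1\leq j\leq\min(l,k-1)$. Hence, for $l\leq k$ and $k>q$, every term of $\langle DI_k(g_k),DI_l(g_l)\rangle$ tends to $0$ in $L^2$, except the constant term when $l=k$. Therefore
\[
\langle DT_n,-DL^{-1}U_n\rangle\to0,\qquad\langle DU_n,-DL^{-1}U_n\rangle-E[U_n^2]\to0\qquad\mbox{in }L^2 .
\]
Let $\chi_n(u)=E[e^{itT_n+iuU_n}]$. Integration by parts gives
\[
\chi_n'(u)=-E\Big[\langle tDT_n+uDU_n,-DL^{-1}U_n\rangle\,e^{itT_n+iuU_n}\Big]=-uE[U_n^2]\chi_n(u)+o(1),
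\]
uniformly for $|u|\leq|t|$. Solving this equation between $0$ and $t$ proves (\ref{split}).

Every subsequence has a further subsequence along which $T_n$ converges in law to some $T$ and $E[U_n^2]$ converges to some $\tau^2\leq1$. By (\ref{split}), $F_n$ then converges in law to $T+\tau N$, with $N$ independent of $T$. Uniform integrability yields
\begin{equation}\label{cumulants}
E[F_n^3]-E[T_n^3]\to0\ \mbox{ if }f\in L^3(\gamma),\qquad\kappa_4(F_n)-\kappa_4(T_n)\to0\ \mbox{ if }f\in L^4(\gamma).
\end{equation}

\medskip\noindent\emph{Step 2: reduction to the $q$th chaos.} We show that $F_n$ converges in law to $N$ if and only if
\begin{equation}\label{star}
\|h_q\otimes_jh_q\|=o(\sigma_n^2),\qquad1\leq j\leq q-1 .
\end{equation}
If (\ref{star}) holds, the proof of (\ref{split}) still applies after moving $I_q(g_q)$ from $T_n$ to $U_n$. What remains of $T_n$ is Gaussian, so $F_n$ converges in law to $N$.

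Conversely, if $F_n$ converges in law to $N$, then every limit $T$ in Step 1 has characteristic function $e^{-t^2(1-\tau^2)/2}$. By hypercontractivity, $\kappa_4(T_n)\to0$. When the isonormal process changes sign, $I_1(g_1)$ changes sign and $I_q(g_q)$ does not. Together with the product formula, this gives
\begin{equation}\label{k4T}
\kappa_4(T_n)-\kappa_4(I_q(g_q))=6\Cov\big(I_1(g_1)^2,I_q(g_q)^2\big)=12\,q\,q!\,\|g_q\otimes_1g_1\|^2\geq0 .
\end{equation}
So $\kappa_4(I_q(g_q))\to0$, and (\ref{star}) follows from (\ref{k4}).

\medskip\noindent\emph{Step 3: proof of 2) and 3).} If $F_n$ converges in law to $N$, the moments converge by uniform integrability. If $E[F_n^4]\to3$, then (\ref{cumulants}), (\ref{k4T}) and (\ref{k4}) give (\ref{star}). Suppose now that $E[F_n^3]\to0$. By parity,
\[
E[T_n^3]=E[I_q(g_q)^3]+3E[I_1(g_1)^2I_q(g_q)].
\]
The last term vanishes if $q>2$. Since $h_q$ is positive, both terms are nonnegative after multiplication by $\sgn(a_q)$. So (\ref{cumulants}) implies $E[I_q(g_q)^3]\to0$, that is, $\tr A_{h_q}^3=o(\sigma_n^3)$. Under each of the three assumptions in 2), $h_q$ satisfies (\ref{key}). As $\|h_q\|=O(\sigma_n)$, we obtain (\ref{star}).

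\medskip\noindent\emph{Step 4: proof of 1).} For a symmetric matrix $B$ with operator norm $\|B\|$, we have $\|B\|^4\leq\tr B^4\leq\|B\|^2\tr B^2$. Hence, if $\tr B^2=O(\sigma_n^2)$,
\begin{equation}\label{matrix}
\tr B^4=o(\sigma_n^4)\quad\Longleftrightarrow\quad\|B\|=o(\sigma_n).
\end{equation}
For $q=2$, take $B=(\frac1nr(i-j))$. Then $\tr B^2=v_2$ and $\tr B^4=\|h_2\otimes_1h_2\|^2$, which settles this case.

Let $q=2m\geq4$, and put
\[
\bar c_j=\sigma_n^{-4}E\big[|\xi_{12}\xi_{34}|^j\,|\xi_{13}\xi_{24}|^{q-j}\big],\qquad0\leq j\leq q .
\]
By H\"older's inequality, $\bar c_j$ is log-convex in $j$, and $\bar c_0=\bar c_q$ is bounded. So, if one of $\bar c_1,\dots,\bar c_{q-1}$ tends to $0$, then all of them do. By (\ref{xi}), $\|h_q\otimes_jh_q\|^2\leq\sigma_n^4\bar c_j$, with equality for $j=2$. Since $2\leq q-1$, condition (\ref{star}) is equivalent to $\bar c_m\to0$.

Now take $B=(\frac1n|r(i-j)|^m)$. Then $\tr B^2=v_q$ and $\tr B^4=\sigma_n^4\bar c_m$. By (\ref{matrix}), condition (\ref{star}) is equivalent to $\|B\|=o(\sigma_n)$. Let $b_n$ be the left side of (\ref{criterion}). Bounding the row sums gives $\|B\|\leq b_n$. Testing $B$ on a constant vector gives $\|B\|\geq\frac1n\sum_{|k|<n}(1-|k|/n)|r(k)|^m$. For $0<\eta<1$, we use this on $|k|\leq(1-\eta)n$. On the remaining lags, of which there are at most $2\eta n$, we use the Cauchy-Schwarz inequality and (\ref{doubling}). We get
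\[
b_n\leq\eta^{-1}\|B\|+\sqrt{6\eta\,v_q}.
\]
Since $v_q=O(\sigma_n^2)$ and $\eta$ is arbitrary, $\|B\|=o(\sigma_n)$ is equivalent to (\ref{criterion}).
\end{proof}

Ergodicity cannot be omitted in part 2). If $Z_k=Z_0$ for all $k$ and $f(x)=\sgn(|x|-b)$, where $b$ is the median of $|N|$, then $q(f)=2$ and $F_n(f)$ is a symmetric sign.

\subsection{Power variation and quadratic case}

The functions $|x|^\alpha$, $\alpha>0$, have $q(f)=2$. So do the functions $H_{2m}(\tau x)$ with $\tau>0$ and $\tau\neq1$, whose second Hermite coefficient is a positive multiple of $(\tau^2-1)^{m-1}$. These give the power variations of \cite{EV15}, and the Hermite variations of that paper when the variance is not $1$. For every even $f\in L^2(\gamma)$ with $q(f)=2$, we have $\sigma_n^2\asymp v_2$. Hence, for ergodic $Z$, Theorem \ref{general} shows that $F_n(f)$ is asymptotically normal if and only if $F_n(H_2)$ is. For polynomials, the sufficiency is contained in \cite[Theorem 2]{EV15}.

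The condition $a_2\neq0$ is essential in this comparison. In Theorem \ref{even} below, the quadratic variation is asymptotically normal and no Hermite variation of higher even degree is. The same example shows that (\ref{criterion}) is not necessary when $q=2$.

\section{Applications to superpositions of Ornstein-Uhlenbeck processes}

\subsection{Construction of the sequences}

For $\theta>0$ and $\omega\in\R$, consider the stationary solution of
\[
dX_t=-(\theta-i\omega)X_t\,dt+\sqrt{2\theta}\,\big(dW^1_t+i\,dW^2_t\big),
\]
where $W^1,W^2$ are independent Brownian motions. Its real part has covariance $e^{-\theta|t|}\cos(\omega t)$. By adding independent processes of this type and sampling at integer times, we obtain every covariance
\[
r(k)=\sum_jw_je^{-\theta_j|k|}\cos(\omega_jk),\qquad w_j\geq0,\quad\sum_jw_j=1 .
\]
Such a sequence has a spectral density and satisfies $r(k)\to0$. It is therefore mixing, and in particular ergodic.

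In this section, $p$ runs over the prime numbers, $c_*$ is the constant which makes $r(0)=1$, and $n$ is large. We put
\[
\ell=\log_2n,\qquad\mathcal P=\{p:\ \ell<p\leq\ell^3\}.
\]
Let $U_{u,p}$, $u\geq1$, $p\in\mathcal P$, be independent, with $U_{u,p}$ uniform on $\Z/p\Z$. Part 2) of the next lemma is the usual approximate independence of residues modulo distinct primes, see \cite{K}.

\begin{lemma}\label{tools}
1) For $s\geq1$ and $b>0$,
\[
\sum_{j\geq1}j^{-b}\big\|e^{-|J_1-J_2|/2^j}-\1_{\{j>\ell\}}\big\|_s=O(\ell^{-b}).
\]
2) Let $\chi_p$ be $p$-periodic functions on $\Z$ with $|\chi_p|\leq1$. Every fixed mixed moment of the array $\big(\sum_{p\in\mathcal P}p^{-2}\chi_p(J_u-J_v)\big)_{u<v}$ differs by $O(n^{-1/2})$ from the same moment of the array $\big(\sum_{p\in\mathcal P}p^{-2}\chi_p(U_{u,p}-U_{v,p})\big)_{u<v}$.

\noindent 3) Let $f\in L^s(\gamma)$ be non-affine, with $s\geq2$ and $q=q(f)$. If $v_1+E|\xi_{12}|^{q+1}=o(v_q)$, then $F_n(f)-\sgn(a_q)F_n(H_q)\to0$ in $L^s$.
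\end{lemma}

\begin{proof}
1) Each value of $J_1-J_2$ has probability at most $1/n$. So $E[e^{-s|J_1-J_2|/2^j}]\leq3\cdot2^{j-\ell}$. For $j>\ell$ we have $0\leq1-e^{-|J_1-J_2|/2^j}\leq2^{\ell-j}$. Thus the $j$th norm is at most $3\cdot2^{-|j-\ell|/s}$, and the claim follows by summation.

2) Expand a moment of order $d$ as a sum over $d$-tuples of primes. The coefficients add up to at most $1$. Each term is the expectation of a function bounded by $1$ of the residues of finitely many $J_u$ modulo $M$, where $M\leq\ell^{3d}$ is the product of the distinct primes in the tuple. The law of each residue is within $M/n$ of the uniform law in total variation. By the Chinese remainder theorem, a uniform residue modulo $M$ gives independent uniform residues modulo its prime factors. The total error is $O(\ell^{3d}/n)$.

3) By Lemma \ref{moment}, $\|Q_n(f)-a_0-a_qQ_n(H_q)\|_s=o(\sqrt{v_q})$. In particular $\sigma_n^2\sim q!a_q^2v_q$. Since $F_n(H_q)$ is bounded in $L^s$, the claim follows.
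\end{proof}

To estimate $v_1$ we use the bound
\begin{equation}\label{abel}
\Big|\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)e^{-\theta|k|}\cos\frac{2\pi k}p\Big|\leq\min(n,p),\qquad\theta>0 .
\end{equation}
Indeed, the weights are even, decrease in $|k|$ from the value $1$, and have sum at most $n$. So the sum is a convex combination of Dirichlet kernels, each bounded by $1/\sin(\pi/p)\leq p$.

\subsection{Even degree}

\begin{theorem}\label{even}
Let $Z$ have covariance
\[
r(k)=c_*\sum_pp^{-2}e^{-|k|/2^p}\cos\frac{2\pi k}p .
\]
For every $m\geq1$ and every $f\in L^2(\gamma)$ with $q(f)=2m$,
\[
F_n(f)\overset{law}{\longrightarrow}\sgn(a_{2m})\frac{H_m(N)}{\sqrt{m!}} .
\]
If $f\in L^s(\gamma)$ for an integer $s\geq3$, the moments of order $s$ converge as well.
\end{theorem}

\begin{proof}
By Lemma \ref{tools}, part 1), in every $L^s$,
\[
\xi_{uv}=c_*\sum_{p\in\mathcal P}p^{-2}\cos\frac{2\pi(J_u-J_v)}p+O(\ell^{-2}),\qquad u\neq v.
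\]
Let $\beta_n^2=\frac12c_*^2\sum_{p\in\mathcal P}p^{-4}$. The prime number theorem gives $\beta_n^2\asymp\ell^{-3}/\log\ell$, so that $\ell^{-2}=o(\beta_n)$.

Fix $k$. The vectors $\big(\cos(2\pi(U_{u,p}-U_{v,p})/p)\big)_{u<v\leq k}$, $p\in\mathcal P$, are independent, centered and bounded. For each $p$, the differences $U_{u,p}-U_{v,p}$, $u<v$, are uniform and pairwise independent. So each vector has covariance $\frac12\mathrm{Id}$. The weights $c_*p^{-2}/\beta_n$ tend to $0$ uniformly on $\mathcal P$. By Lindeberg's theorem, the weighted sum of these vectors converges to a standard Gaussian vector. By Hoeffding's inequality, its moments of every order are bounded. With Lemma \ref{tools}, part 2), we obtain
\begin{equation}\label{array}
E\prod_{u<v\leq k}\Big(\frac{\xi_{uv}}{\beta_n}\Big)^{e_{uv}}\longrightarrow\prod_{u<v\leq k}E[N^{e_{uv}}]
\end{equation}
for all nonnegative integers $e_{uv}$.

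Define
\[
W_{m,n}=\frac{2^{m/2}m!}{(2m)!}\,\beta_n^{-m}Q_n(H_{2m}).
\]
We compute $E\prod_{u\leq k}W_{m_u,n}$ by (\ref{diagram}), with $d_u=2m_u$, and pass to the limit by (\ref{array}). Only the arrays $e=2e'$ contribute, where $e'$ has row sums $m_u$. Since $E[N^{2j}]/(2j)!=1/(2^jj!)$ and $\sum_{u<v}e'_{uv}=\frac12\sum_um_u$, we find
\[
E\prod_{u\leq k}W_{m_u,n}\longrightarrow\sum_{e'}\frac{\prod_um_u!}{\prod_{u<v}e'_{uv}!}=E\prod_{u\leq k}H_{m_u}(N).
\]
The last equality is (\ref{diagram}) again. In particular $W_{1,n}$ converges in law to $N$, by the method of moments. Expanding the square also gives $E[(W_{m,n}-H_m(W_{1,n}))^2]\to0$. Hence $W_{m,n}$ converges to $H_m(N)$ in law and with all its moments. This is the result for $f=H_{2m}$.

Finally, (\ref{array}) gives $v_{2m}\asymp\beta_n^{2m}$ and $E|\xi_{12}|^{2m+1}=O(\beta_n^{2m+1})$. By (\ref{abel}),
\[
nv_1\leq c_*\sum_pp^{-2}\min(n,p)=O(\log n).
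\]
So Lemma \ref{tools}, part 3), extends the result to every $f$.
\end{proof}

\subsection{Odd degree and the classification}

For odd degree, an oscillating covariance in the spirit of \cite{R} is enough. The role of the oscillation is to make the linear part of $f$ negligible.

\begin{theorem}\label{odd}
Let $Z$ have covariance
\[
r(k)=c_*\cos\frac{2\pi k}3\ \sum_{j\geq1}j^{-2}e^{-|k|/2^j}.
\]
If $f\in L^3(\gamma)$ is non-affine and $q(f)$ is odd, then $E[F_n(f)^3]\to0$, and no subsequence of $F_n(f)$ converges in law to $N$.
\end{theorem}

\begin{proof}
Let $q=q(f)\geq3$ and $\beta_n=c_*\sum_{j>\ell}j^{-2}\asymp1/\ell$. By Lemma \ref{tools}, part 1),
\[
\xi_{uv}/\beta_n=\cos\big(2\pi(J_u-J_v)/3\big)+O(1/\ell)
\]
in every $L^s$. The residues of the $J_u$ modulo $3$ are asymptotically uniform. So, by (\ref{diagram}), the moments of $\beta_n^{-q/2}Q_n(H_q)$ converge to those of
\[
G=\tfrac13\big(H_q(Y_0)+H_q(Y_1)+H_q(Y_2)\big),
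\]
where the $Y_j$ are jointly Gaussian and standard, with pairwise correlations $-\frac12$. The variable $G$ belongs to a chaos of order $q$, and $E[G^2]=q!(1-2^{1-q})/3>0$. By (\ref{k4}), $\kappa_4(F_n(H_q))$ has a positive limit. By hypercontractivity, no subsequence of $F_n(H_q)$ converges in law to $N$. On the other hand, $E[F_n(H_q)^3]=0$, since $q$ is odd.

We have $v_q\asymp\beta_n^q$ and $E|\xi_{12}|^{q+1}=O(\beta_n^{q+1})$, while $v_1=O(1/n)$ by (\ref{abel}). Lemma \ref{tools}, part 3), with $s=3$, completes the proof.
\end{proof}

We can now state the classification.

\begin{theorem}\label{classification}
Let $f\in L^3(\gamma)$ be non-affine. The following statements are equivalent.
\begin{itemize}
\item[(i)] For every ergodic stationary sequence of standard Gaussian variables that is jointly Gaussian, $F_n(f)$ converges in law to $N$ if and only if $E[F_n(f)^3]\to0$.
\item[(ii)] The same equivalence holds for every such sequence that has a spectral density.
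\item[(iii)] Either $q(f)=2$, or $q(f)$ is a multiple of $4$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{general}, (iii) implies (i), and clearly (i) implies (ii). If $q(f)$ is odd, then (ii) fails by Theorem \ref{odd}. If $q(f)=2m$ with $m\geq3$ odd, then $H_m(N)$ is symmetric and not Gaussian, so (ii) fails by Theorem \ref{even}.
\end{proof}

\subsection{Optimality of the rate}\label{optimal}

The lower bound in (\ref{main}) is attained by independent variables. In that case $E[F_n(H_q)^3]\asymp n^{-1/2}$ and $\kappa_4(F_n(H_q))\asymp n^{-1}$, and (\ref{opt}) applies. To attain the upper bound, we replace the Gaussian array in (\ref{array}) by an array of rare events on top of a small constant.

\begin{theorem}\label{sharp}
Let $q=2m\geq4$, and let $Z$ be the mixing sequence with nonnegative covariance
\[
r(k)=c_*\Big(\sum_pp^{-2}e^{-|k|/2^p}\1_{\{p\mid k\}}+\sum_{j\geq2}j^{-3}(\log j)^{-1/m}e^{-|k|/2^j}\Big).
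\]
Then, as $n\to\infty$,
\[
E[F_n(H_q)^3]\asymp(\log\log n)^{-3/2},\qquad d_{TV}(F_n(H_q),N)\asymp(\log\log n)^{-4/q}.
\]
In particular, the exponent $\frac8{3q}$ in Theorems \ref{chaos} and \ref{hermite} cannot be increased.
\end{theorem}

\begin{proof}
Since $\1_{\{p\mid k\}}=\frac1p\sum_{a=0}^{p-1}\cos(2\pi ak/p)$, this covariance has the form considered above. Put
\[
\lambda=\frac1{\log\ell},\qquad\delta=\ell^2\sum_{j>\ell}j^{-3}(\log j)^{-1/m}\asymp\lambda^{1/m},\qquad w_p=\Big(\frac\ell p\Big)^2 .
\]
For $p\leq\ell^3\leq n$, the probability that $p$ divides $J_1-J_2$ is at most $2/p$. By H\"older's inequality and Lemma \ref{tools}, part 1), replacing $e^{-|J_1-J_2|/2^p}$ by $\1_{\{p>\ell\}}$ for these primes changes $\xi_{12}$ by $O(\ell^{-2-1/(2s)})$ in $L^s$. The primes $p>\ell^3$ contribute $O(\ell^{-3})$. By the same lemma, the sum over $j$ equals $\ell^{-2}\delta+O(\ell^{-3})$ in $L^s$. Hence, for $u\neq v$ and $s\geq1$,
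\begin{equation}\label{poisson}
\eta_{uv}:=\frac{\ell^2}{c_*}\xi_{uv}=\delta+\sum_{p\in\mathcal P}w_p\1_{\{p\mid J_u-J_v\}}+O(\ell^{-1/(2s)})\qquad\mbox{in }L^s .
\end{equation}

Let $Y_{uv}=\sum_{p\in\mathcal P}w_p\1_{\{U_{u,p}=U_{v,p}\}}$. By the prime number theorem, $\sum_{p\in\mathcal P}w_p^e/p\asymp\lambda$ for every integer $e\geq1$. This sum is a lower bound for $E[Y_{12}^e]$. Expanding $Y_{12}^e$ and grouping equal primes gives $E[Y_{12}^e]\leq C(\lambda+\dots+\lambda^e)$. Therefore
\begin{equation}\label{Me}
M_e:=E[(\delta+Y_{12})^e]\asymp\delta^e+\lambda\asymp\lambda^{\min(e/m,1)},\qquad e\geq1 .
\end{equation}

For a fixed $p$, the six indicators $\1_{\{U_{u,p}=U_{v,p}\}}$, $u<v\leq4$, are pairwise independent with mean $1/p$. So the probability that at least two of them equal $1$ is $O(p^{-2})$, and each configuration with a single $1$ has probability $1/p+O(p^{-2})$. The same is true of six independent indicators with mean $1/p$. Thus the two laws are within $O(p^{-2})$ in total variation. Summing over $p\in\mathcal P$, we can couple $(Y_{uv})_{u<v\leq4}$ with six independent copies of $Y_{12}$ so that they agree outside an event of probability $O(1/\ell)$.

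All the moments of these variables are bounded. The Cauchy-Schwarz inequality, Lemma \ref{tools}, part 2), and (\ref{poisson}) now give, for fixed exponents and some $\epsilon>0$,
\[
E\prod_{u<v\leq4}\eta_{uv}^{e_{uv}}=\prod_{u<v\leq4}M_{e_{uv}}+O(\ell^{-\epsilon}),
\]
where $M_0=1$. The error is negligible compared with every power of $\lambda$. By (\ref{diagram}), (\ref{xi}) and (\ref{Me}),
\[
E[F_n(H_q)^3]\asymp\frac{E[\eta_{12}^m\eta_{13}^m\eta_{23}^m]}{E[\eta_{12}^q]^{3/2}}\asymp\frac{M_m^3}{M_q^{3/2}}\asymp\lambda^{3/2},
\qquad
\frac{\|h_q\otimes_1h_q\|^2}{\|h_q\|^4}\asymp\frac{M_1^2M_{q-1}^2}{M_q^2}\asymp\lambda^{4/q}.
\]
The second estimate, with (\ref{k4}) and (\ref{opt}), gives $d_{TV}(F_n(H_q),N)\geq c\lambda^{4/q}$. The first, with Theorem \ref{hermite}, gives the matching upper bound. Since $\lambda\asymp1/\log\log n$, the proof is complete.
\end{proof}

\end{document}
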